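\documentclass[a4paper]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Order of the Optimal Incentive Ratio\\ in Homothetic Exchange Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the incentive ratio of a Pareto efficient and individually rational exchange mechanism can be. Suppose that utilities are monotone, concave and homogeneous of degree one, with elasticity of substitution at least $\sigma\in(0,1]$. Suppose also that endowments are public and strictly positive, and that at least a fraction $\delta\in(0,1/4]$ of the economy is held as shares of the aggregate endowment. In the worst case over such endowments, the optimal ratio is $\Theta(\delta^{-(1-\sigma)/\sigma})$ if $\sigma<1$ and $\Theta(\log(1/\delta))$ if $\sigma=1$. The constants depend only on $\sigma$, and not on the numbers of agents and commodities. Both orders are attained by a competitive market with a flat tax on gains from trade. Without the tax, the worst-case ratio is at least $1/\delta$, even for linear utilities. For arbitrary endowments, the same orders are optimal if every agent need only be guaranteed a fraction $1-\delta$ of the utility of her endowment.
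\end{abstract}

\section{Introduction}

An exchange mechanism should leave no gains from trade unused, and it should leave nobody worse off than before trade. Hurwicz \cite{Hurwicz} showed that every mechanism with these two properties can be manipulated. The \textit{incentive ratio} \cite{CDZ,CDZZ} measures how serious this is: it is the largest factor by which an agent can multiply her utility by misreporting it.

In Fisher markets, where budgets are fixed, competitive equilibrium has incentive ratio at most 2 for the standard classes of utilities. Polak \cite{Polak} showed that this fails once budgets come from selling endowments. The ratio is then unbounded for linear, Leontief and Cobb--Douglas utilities. For Cobb--Douglas markets in which endowments are positive and every commodity is demanded, he bounded it by the number of commodities. This leaves two questions. Is the failure a defect of competitive equilibrium, or of efficient voluntary exchange as such? And how much protection can positive endowments give?

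We answer both in the worst case, for public endowments and for concave utilities that are homogeneous of degree one. Normalise the supply of each commodity to 1, let $e_{ij}$ be agent $i$'s endowment of commodity $j$, and put
$$\delta(e)=\sum_i\min_j e_{ij}.$$
This number equals 1 exactly when all endowments are proportional, which is the Fisher case, and it is positive when endowments are positive. Our second parameter is a lower bound $\sigma\in(0,1]$ on the elasticity of substitution. Theorem~\ref{thm:main} shows that, in the worst case over positive endowments with $\delta(e)\ge\delta$, where $\delta\le1/4$, the best efficient and individually rational mechanism has incentive ratio of order
$$\delta^{-(1-\sigma)/\sigma}\quad\text{if }\sigma<1,\qquad\qquad \log(1/\delta)\quad\text{if }\sigma=1.$$
The implied constants depend on $\sigma$ alone.

The mechanism that attains these orders is simple. Agents trade at common prices, each pays a flat tax on her gain from trade, and the revenue is handed back in fixed shares. The tax rate is $1-\sigma$ if $\sigma<1$, and about $1/\ln(1/\delta)$ if $\sigma=1$. The logarithmic upper bound covers linear, Cobb--Douglas and smooth gross substitutes utilities. Competitive equilibrium has worst-case ratio at least $1/\delta$ already for linear utilities, so the tax gives an exponential improvement. The upper bounds also hold for coalitions, in the sense that the members cannot all gain more.

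The lower bounds apply to all efficient and individually rational mechanisms. For $\sigma<1$ they use only CES and linear utilities. For $\sigma=1$ they use sums of linear and Cobb--Douglas utilities; we do not claim optimality on the purely linear or the purely Cobb--Douglas domain.

\subsection*{Related work}

The incentive ratio was introduced in \cite{CDZ}. In Fisher markets it is at most 2 for Leontief and for gross substitutes utilities, and it is $\mathrm{e}^{1/\mathrm{e}}$ for Cobb--Douglas utilities \cite{CDZ,CDZZ,CDTZZ}. Aziz, Lederer and Vollen \cite{ALV} recently obtained the ratio 2, also against groups, for the Nash product rule in budget division with arbitrary concave utilities. Cole, Gkatzelis and Goel \cite{CGG} obtain exact truthfulness by discarding goods. In these settings entitlements are fixed, and nobody has a commodity of her own to sell. The closest work on exchange economies is \cite{Polak}, from which we take the definition of the ratio and the idea of using positive endowments. It treats competitive equilibrium only, and its upper bound grows with the number of commodities.

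Serizawa \cite{Serizawa} extended Hurwicz's theorem to any number of agents. Schummer \cite{Schummer} and Cho \cite{Cho} study other quantitative relaxations of strategy-proofness in exchange economies, and Roberts and Postlewaite \cite{RP} show that, under regularity conditions, the gains from manipulating competitive equilibrium vanish in large economies. We make no large-market assumption. Our lower bounds use Hurwicz's device of a report under which individual rationality forces a favourable outcome.

With tax rate 0 our mechanism is competitive equilibrium. With tax rate 1 its budgets are those of weighted Nash bargaining, as in Vazirani's flexible budget markets \cite{Vazirani}. Our proof compares two equilibria through powers of their prices. Such a change of variables was used in \cite{CMPV} to obtain convex programs for CES economies with elasticity at least $1/2$. Cao and Wang \cite{CW} combine the elasticity with the heterogeneity of endowments and tastes in a condition for uniqueness of competitive equilibrium. Neither of the last two results concerns manipulation.

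\subsection*{Organisation}

Section~\ref{sec:prelim} defines the utility classes and the incentive ratio, and gives the example for competitive equilibrium. Section~\ref{sec:results} proves the lower bounds, introduces the tax and proves the matching upper bounds. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries, exchange economies and elasticity}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\one$ for the all-ones vector. Inequalities between vectors hold coordinatewise. For a set $S$ of agents, a subscript $S$ denotes a sum over $S$; for instance, $x_S=\sum_{i\in S}x_i$. Let $U_0$ be the set of continuous, concave, nondecreasing functions $u:\mathbb{R}^m_+\to\mathbb{R}_+$ that are homogeneous of degree one and satisfy $u(\one)>0$.

\begin{definition}[Exchange economy]
An economy with $n$ agents and $m$ commodities consists of utilities $u_i\in U_0$ and endowments $e_i\in\mathbb{R}^m_+$ with $\sum_ie_i=\one$. An allocation is a list of bundles $x_i\in\mathbb{R}^m_+$ with $\sum_ix_i=\one$. It is efficient if no allocation is at least as good for every agent and better for some agent. It is $\lambda$-individually rational if $u_i(x_i)\ge\lambda u_i(e_i)$ for all $i$, and individually rational if this holds with $\lambda=1$.
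\end{definition}

The \textit{unit cost} of $u\in U_0$ at prices $p\ge0$ is $c(p)=\inf\{p\cdot z:u(z)\ge1\}$. It is nondecreasing and homogeneous of degree one. It is also continuous: it is an infimum of linear functions, hence upper semicontinuous, and if $p^k\to p$ and $\epsilon\in(0,1)$, then eventually $p^k\ge(1-\epsilon)p$. Homogeneity of $u$ gives
\begin{equation}\label{eq:cost}
p\cdot z\ge c(p)u(z)\qquad\text{for all }z\ge0.
\end{equation}
A bundle $z$ is a \textit{demand} at prices $p$ with budget $B>0$ if it maximises $u$ subject to $p\cdot z\le B$. By homogeneity, this is equivalent to
\begin{equation}\label{eq:demand}
p\cdot z=c(p)u(z)=B.
\end{equation}
In particular, $c(p)>0$ whenever a demand exists.

An agent who substitutes readily suffers little from a change in relative prices. We express this by comparing her cost of living with the CES price index of Lloyd \cite{Lloyd}.

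\begin{definition}[Elasticity at least $\sigma$]
Let $\sigma\in(0,1]$. The class $U_\sigma$ consists of those $u\in U_0$ such that, for all $p,p'\ge0$ and every demand $z$ at $p$,
\begin{equation}\label{eq:elastic}
\frac{c(p')}{c(p)}\le\Bigg(\sum_{j:\,\alpha_j>0}\alpha_j\Big(\frac{p'_j}{p_j}\Big)^{1-\sigma}\Bigg)^{1/(1-\sigma)},
\qquad\text{where }\alpha_j=\frac{p_jz_j}{p\cdot z}.
\end{equation}
For $\sigma=1$, the right-hand side is the weighted geometric mean.
\end{definition}

Power means increase with their order, so $U_\sigma\subseteq U_{\sigma'}$ whenever $\sigma'\le\sigma$. The following standard facts show that the definition has the intended meaning.

\begin{proposition}\label{prop:class}
Let $\sigma\in(0,1]$.
\begin{enumerate}
\item[i)] $U_\sigma$ contains every CES utility with elasticity $s\ge\sigma$, including the Cobb--Douglas ($s=1$) and linear ($s=\infty$) utilities.
\item[ii)] If $F,u^1,\dots,u^r$ have elasticity at least $\sigma$, and $z^1,\dots,z^r$ are disjoint blocks of coordinates of $z$, then so does $F(u^1(z^1),\dots,u^r(z^r))$.
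\item[iii)] $U_1$ contains every strictly increasing $u\in U_0$ whose unit cost is $C^2$ at positive prices and whose demand satisfies weak gross substitutes.
\end{enumerate}
\end{proposition}

\begin{proof}
$i)$ For finite $s\ne1$, the unit cost has the form $(\sum_jb_jp_j^{1-s})^{1/(1-s)}$. A demand exists only if all commodities with $b_j>0$ have positive prices, and then $\alpha_j$ is proportional to $b_jp_j^{1-s}$. So $c(p')/c(p)$ equals the $\alpha$-weighted mean of order $1-s\le1-\sigma$ of the price ratios. For $s=1$ it equals their geometric mean. For linear utilities, $c(p')/c(p)\le p'_j/p_j$ whenever $\alpha_j>0$.

$ii)$ The unit cost of the composition is $c_F(c^1(p^1),\dots,c^r(p^r))$. Let $z$ be a demand. By \eqref{eq:cost} and \eqref{eq:demand}, the vector $(u^h(z^h))_h$ is a demand for $F$ at prices $(c^h(p^h))_h$, and $p^h\cdot z^h=c^h(p^h)u^h(z^h)$ for each $h$. Apply \eqref{eq:elastic} to $F$, and then to each block with positive spending.

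$iii)$ Demands exist only at positive prices. As a function of the logarithms of the prices, $\ln c$ has gradient $\alpha$. Its Hessian has zero row sums by homogeneity, and nonnegative off-diagonal entries by gross substitutes. It is therefore negative semidefinite. The tangent inequality for this concave function is \eqref{eq:elastic} with $\sigma=1$, and it extends to all $p'\ge0$ by continuity.
\end{proof}

\subsection{The incentive ratio of a mechanism and an example in linear markets}

Fix the endowments $e$, which are public, and a domain $U\subseteq U_0$. A \textit{mechanism} $\mathcal{M}$ assigns a nonempty set of allocations to every reported profile in $U^n$. It is efficient, or $\lambda$-individually rational, if all these allocations are so for the reported profile. Primes refer to the situation after a misreport.

\begin{definition}[Incentive ratio]
The incentive ratio of $\mathcal{M}$ on $U$ is
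$$\zeta(\mathcal{M})=\sup\Big\{\frac{u_i(x'_i)}{u_i(x_i)}:\ i\in[n],\ u\in U^n,\ u'_i\in U,\ x\in\mathcal{M}(u),\ x'\in\mathcal{M}(u'_i,u_{-i})\Big\},$$
with $0/0=1$ and $a/0=\infty$ for $a>0$. The optimal incentive ratio is
$$\zeta^*(\sigma,\delta)=\sup_{n,m,e}\ \inf_{\mathcal{M}}\ \zeta(\mathcal{M}),$$
where $e$ ranges over strictly positive endowments with $\delta(e)\ge\delta$, and $\mathcal{M}$ over efficient, individually rational mechanisms on $U_\sigma$.
\end{definition}

\begin{remark}
As in \cite{Polak}, the best outcome after a misreport is compared with the worst truthful outcome. Our upper bounds thus hold however ties are broken. Our lower bounds cover single-valued mechanisms as a special case.
\end{remark}

\begin{example}[Competitive equilibrium]\label{ex:walras}
Let $m=n\ge2$, $\delta\in(0,1)$ and $R>1$. Agent $i$ owns $1-\delta$ units of commodity $i$ together with the bundle $\delta\pi_i\one$, where $\pi_i=R^{-n}/n$ for $i<n$ and $\sum_i\pi_i=1$. Endowments are positive and $\delta(e)=\delta$. Each agent $i<n$ values only commodity $i+1$, and $u_n(z)=\one\cdot z$.

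The prices $p=\one$ clear the truthful market: each $i<n$ buys at most one unit, and agent $n$ buys what is left. Her utility is her income, which is at most $1+\delta n$. Now let her report $u'_n(z)=p'\cdot z$, where $p'_j=R^j$. At prices $p'$, agent $i<n$ has income at most $R^i$, and so buys at most $1/R$ units. Agent $n$ is again willing to buy what is left, so $p'$ clears the market, and
$$\frac{u_n(x'_n)}{u_n(x_n)}\ge\frac{n(1-1/R)}{1+\delta n}.$$
This tends to $1/\delta$ as $n$ and $R$ grow.
\end{example}

\section{The optimal incentive ratio and the tax on gains from trade}
\label{sec:results}

We begin with what no mechanism can avoid. The bounds are first proved for $(1-\delta)$-individual rationality, with endowments that contain zeros. They are transferred to positive endowments in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
Let $\sigma\in(0,1]$ and $\delta\in(0,1/4]$. There are endowments for which every efficient, $(1-\delta)$-individually rational mechanism on $U_\sigma$ has incentive ratio at least
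$$\tfrac12\,4^{-1/\sigma}\delta^{-(1-\sigma)/\sigma}\quad\text{if }\sigma<1,\qquad\qquad\tfrac1{500}\ln(1/\delta)\quad\text{if }\sigma=1.$$
\end{proposition}

\begin{proof}[Proof ($\sigma<1$)]
Put $N=4^{-1/\sigma}\delta^{-(1-\sigma)/\sigma}$. Incentive ratios are at least 1, so we may assume $N\ge1$. Let $n=m=\lfloor N\rfloor+1$. Agent $i$ owns all of commodity $i$, and every agent has the CES utility
$$u(z)=\Big(\frac1n\sum_jz_j^{-(1-\sigma)/\sigma}\Big)^{-\sigma/(1-\sigma)}.$$
Since $u$ is superadditive and $u(\one)=1$, any truthful outcome gives some agent $i$ utility at most $1/n$. Let her report
$$u'_i(z)=\frac{z_i}{\delta}+\frac1{n-1}\sum_{j\ne i}z_j,$$
let $x'$ be a resulting outcome, and put $y=1-x'_{ii}$. Her participation constraint gives $(1-y)/\delta+1\ge(1-\delta)/\delta$, so $y\le2\delta\le1/2$.

We claim that, for every agent $k\ne i$ and commodity $j\ne i$,
\begin{equation}\label{eq:mrs}
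x'_{kj}\le\big((n-1)/\delta\big)^{\sigma}x'_{ki}.
\end{equation}
If $u(x'_k)=0$, efficiency forces $x'_k=0$, since $u'_i$ is strictly increasing. Otherwise $x'_k$ is strictly positive, and at the margin $k$ values a unit of commodity $i$ at $(x'_{kj}/x'_{ki})^{1/\sigma}$ units of commodity $j$. The corresponding rate for $u'_i$ is $(n-1)/\delta$. As $x'_{ii}>0$, a failure of \eqref{eq:mrs} would allow a small trade that benefits both agents.

Summing \eqref{eq:mrs} over $k$ gives $1-x'_{ij}\le2\delta(N/\delta)^\sigma=1/2$. Hence $x'_i\ge\one/2$ and $u(x'_i)\ge1/2$. The ratio is at least $n/2\ge N/2$.
\end{proof}

When $\sigma=1$, a seller cannot rely on inelastic demand. In the next construction she instead withholds inputs that her competitors need. A binary tree lets each of order $\log(1/\delta)$ sellers become a near-monopolist in this way.

\begin{proof}[Proof ($\sigma=1$)]
Put $L=\ln(1/\delta)$. We may assume $L\ge144$. Let $k=2^h$ be the largest power of 2 with $k\le L/72$. Then
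\begin{equation}\label{eq:numbers}
k\ge2,\qquad k>L/144,\qquad h\sqrt\delta\le1/100,\qquad(2\sqrt\delta)^{1/(16k)}\le1/9.
\end{equation}
The last inequality holds because $L/2-\ln2\ge36k-\ln2\ge16k\ln9$. Let $a_l=l2^{-l}/16$ for $l\ge1$, so that $a_l\le1/32$ and $\sum_la_l\le1/8$.

\textit{The economy.} The agents are the nodes of a complete binary tree with root $o$ and $k$ leaves. Each node $w$ owns all of a commodity that is also called $w$. For each node $b\ne o$ and each leaf $i$ in the subtree of the sibling of $b$, there is a further commodity $(b,i)$, owned by $i$. We call it a key for $b$. If $b$ has depth $l$, it has $k2^{-l}$ keys, and so
$$F_b(z)=z_b^{1-a_l}\prod_{\text{keys }(b,i)}z_{(b,i)}^{\,l/(16k)}$$
is a Cobb--Douglas function of degree one. Every leaf has utility $z_o$. An internal node $w$, whose children $b$ and $b'$ have depth $l$, has utility
$$u_w(z)=z_w+\frac{F_b(z)+F_{b'}(z)}{1-a_l}.$$
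These utilities lie in $U_1$ by Proposition~\ref{prop:class}.

\textit{The misreport.} Any truthful outcome gives some leaf $i$ utility at most $1/k$. Let $o=w_0,w_1,\dots,w_h=i$ be the path to $i$, and let $s_l$ be the sibling of $w_l$. The keys owned by $i$ are $(s_1,i),\dots,(s_h,i)$. Let her report
$$u'_i(z)=z_o+\tfrac12z_i+\delta^{-1/2}\sum_{l=1}^hz_{(s_l,i)}.$$
Consider a resulting outcome. Let $X$ be the amount of commodity $o$ held by $i$, let $y_l$ be the amount of commodity $w_l$ not held by agent $w_l$, and let $\eta_l$ be the amount of the key $(s_l,i)$ not held by $i$. Her participation constraint rearranges to
\begin{equation}\label{eq:leaf}
\tfrac12y_h+\delta^{-1/2}\sum_l\eta_l\le X+\tfrac12\delta+h\sqrt\delta\le X+\tfrac1{50}.
\end{equation}
As $X\le1$, we get $\eta_l\le2\sqrt\delta$. All supplies equal 1, so by \eqref{eq:numbers} the bundle of agent $w_{l-1}$ has $F_{s_l}\le9^{-l}$. It also has $F_{w_l}\le y_l^{1-a_l}\le(1-a_l)y_l+a_l$. The utility of $w_{l-1}$ must be at least $1-\delta$, and therefore
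\begin{equation}\label{eq:path}
y_{l-1}\le y_l+\delta+\tfrac{32}{31}(a_l+9^{-l})\qquad(1\le l\le h).
\end{equation}

\textit{Efficiency forces $y_l=1$ for some $l\in\{0,\dots,h\}$.} Suppose not. For each $l\ge1$, first give all keys for $w_l$ to agent $w_{l-1}$. This harms nobody, since they enter no other reported utility. Next, for a small $\epsilon>0$, let each $w_l$ with $l\ge1$ pass $\epsilon$ units of her own commodity to $w_{l-1}$, and let the root pass $\epsilon$ units of commodity $o$ to $i$. Each internal node on the path loses $\epsilon$ and gains at least $\epsilon$, because $t^{1-a_l}/(1-a_l)$ has derivative at least 1 on $(0,1]$. The reported utility of $i$ rises by $\epsilon/2$. This contradicts efficiency.

Summing \eqref{eq:path} from an index with $y_l=1$ down to the leaf gives
$$y_h\ge1-\tfrac1{100}-\tfrac{32}{31}\big(\tfrac18+\tfrac18\big)\ge0.7.$$
By \eqref{eq:leaf}, $X\ge0.3$. The ratio is at least $0.3k\ge L/500$.
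\end{proof}

We turn to the upper bounds. The following assumption is a quantitative form of the positivity assumption in \cite{Polak}.

\begin{assumption}\label{ass}
All $e_{ij}$ are positive, and $\delta\in(0,1)$ satisfies $\delta\le\delta(e)$.
\end{assumption}

Put $\pi_i=\min_je_{ij}/\delta(e)$, so that $\sum_i\pi_i=1$. At prices $p$, agent $i$ needs the income $E_i=c_i(p)u_i(e_i)$ to be as well off as without trade. Her \textit{gain from trade} is $G_i=p\cdot e_i-E_i$, which is nonnegative by \eqref{eq:cost}. Both are computed from her report.

\begin{definition}[Taxed equilibrium]
Let $\tau\in(0,1)$. A $\tau$-equilibrium is a nonzero price vector $p\ge0$ together with an allocation $x$ in which each $x_i$ is a demand of agent $i$ at $p$ with budget
$$B_i=p\cdot e_i-\tau G_i+\pi_i\tau\sum_kG_k.$$
The mechanism $\mathcal{M}_\tau$ returns the allocations of all $\tau$-equilibria.
\end{definition}

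It helps to separate the proportional part of the endowments from the rest. Define
$$\kappa=\frac{\tau}{1-\tau},\qquad f_i=e_i-\delta\pi_i\one,\qquad T=\delta\,p\cdot\one+\kappa\sum_kG_k,\qquad Y_i=p\cdot f_i+\pi_iT.$$
Then $f_i\ge0$, $\sum_if_i=(1-\delta)\one$ and $Y_i\ge p\cdot e_i\ge E_i$. Substitution gives
\begin{equation}\label{eq:budget}
B_i=(1-\tau)Y_i+\tau E_i,\qquad\text{and hence}\qquad E_i\le B_i\le Y_i\le\frac{B_i}{1-\tau}.
\end{equation}

We will compare $\tau$-equilibria $(p,x)$ and $(p',x')$ of two profiles $u$ and $u'$. The budgets and $T$ are positive and homogeneous of degree one in prices. We may therefore scale $p'$ so that
$$T'=T,$$
and we always do so. Define vectors $q,v$ and numbers $\Delta_i$ by
$$q_j=p_j^{1-\tau}(p'_j)^{\tau},\qquad v=\frac{(1-\tau)p+\tau p'-q}{\tau},$$
$$\Delta_i=(p-p')\cdot x'_i+\frac{(q-p)\cdot x_i}{\tau}+v\cdot f_i.$$
By the weighted AM--GM inequality, $v_j\ge0$, with equality exactly when $p_j=p'_j$. The second part of the next proposition is the main step. It limits how much value, at the original prices, a truthful agent can lose.

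\begin{proposition}\label{prop:tax}
Let Assumption~\ref{ass} hold and let $\tau\in(0,1)$.
\begin{enumerate}
\item[i)] Every profile in $U_0^n$ has a $\tau$-equilibrium, and every $\tau$-equilibrium allocation is efficient and individually rational.
\item[ii)] For two $\tau$-equilibria as above, $\sum_i\Delta_i=-\delta\,v\cdot\one$. Moreover, $\Delta_i\ge0$ for every agent with $u'_i=u_i\in U_{1-\tau}$.
\item[iii)] For a profile in $U_{1-\tau}^n$, the $\tau$-equilibrium prices are unique up to scaling, and the equilibrium utilities are unique.
\end{enumerate}
\end{proposition}

\begin{proof}
$i)$ We use the argument of Arrow and Debreu \cite{AD}. On the price simplex, the budgets are continuous and positive, and they sum to $p\cdot\one$. Let each agent maximise her utility over the affordable bundles in $[0,2]^m$, and let an auctioneer choose $p$ in the simplex to maximise $p\cdot(\sum_ix_i-\one)$. These correspondences are upper hemicontinuous, with nonempty compact convex values, so Kakutani's theorem gives a fixed point. There $p\cdot(\sum_ix_i-\one)\le0$, and the auctioneer's optimality gives $\sum_ix_i\le\one$. The truncation at 2 is thus slack, and by concavity each $x_i$ is a demand. All budgets are spent, so commodities in excess supply are free. Giving the excess to any agent yields a $\tau$-equilibrium.

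In any $\tau$-equilibrium, $u_i(x_i)=B_i/c_i(p)\ge E_i/c_i(p)=u_i(e_i)$. By \eqref{eq:cost} and \eqref{eq:demand}, a Pareto improvement would cost more than $\sum_iB_i=p\cdot\one$, which is impossible.

$ii)$ Market clearing gives
$$\sum_i\Delta_i=\Big(p-p'+\frac{q-p}{\tau}\Big)\cdot\one+(1-\delta)\,v\cdot\one=-\delta\,v\cdot\one.$$
Now fix an agent with $u'_i=u_i\in U_{1-\tau}$, and drop the index $i$. Since $T'=T$,
$$\tau\,v\cdot f=(1-\tau)Y+\tau Y'-(q\cdot f+\pi T).$$
Using $p\cdot x=B=(1-\tau)Y+\tau E$ and $p'\cdot x'=B'$, we obtain
\begin{equation}\label{eq:expand}
\tau\Delta=\tau(p\cdot x'-E)+\tau(Y'-B')+q\cdot x-(q\cdot f+\pi T).
\end{equation}
Put $\gamma=c(p')/c(p)>0$ and $D=Y'/\gamma-E$. The agent's report is unchanged, so $E'=\gamma E$, and \eqref{eq:budget} gives
$$D\ge0,\qquad B'/\gamma-E=(1-\tau)D,\qquad Y'-B'=\tau\gamma D.$$
By \eqref{eq:cost} and \eqref{eq:demand}, $p\cdot x'\ge c(p)u(x')=B'/\gamma$. By \eqref{eq:elastic} with $\sigma=1-\tau$, we have $q\cdot x\ge\gamma^\tau B$. The first three terms on the right of \eqref{eq:expand} therefore sum to at least
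\begin{align*}
\tau D(1-\tau+\tau\gamma)+\gamma^\tau B
&\ge\gamma^\tau(\tau D+B)\\
&=\gamma^\tau\big((1-\tau)Y+\tau Y'/\gamma\big)\ \ge\ Y^{1-\tau}(Y')^{\tau},
\end{align*}
where both inequalities are instances of AM--GM. Finally, H\"older's inequality gives
$$q\cdot f+\pi T\le(p\cdot f+\pi T)^{1-\tau}(p'\cdot f+\pi T)^\tau=Y^{1-\tau}(Y')^\tau.$$
Hence $\Delta\ge0$.

$iii)$ With $u'=u$, part $ii)$ gives $\delta\,v\cdot\one\le0$. So $v=0$ and $p'=p$. The prices determine the utilities $B_i/c_i(p)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\tau\in(0,1)$, and put
$$Z(\tau,\delta)=\delta+\frac{1-\delta}{\tau}+\frac{\delta^{-\tau/(1-\tau)}-1}{\tau(1-\delta)}.$$
Let $S$ be a nonempty set of agents, and let $u,u'\in U_0^n$ satisfy $u'_i=u_i\in U_{1-\tau}$ for all $i\notin S$. If $(p,x)$ and $(p',x')$ are $\tau$-equilibria of $u$ and $u'$, then
\begin{equation}\label{eq:value}
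p\cdot x'_S\le Z(\tau,\delta)\;p\cdot x_S.
\end{equation}
However the members of $S$ divide $x'_S$ among themselves, some member $i$ has true utility at most $Z(\tau,\delta)\,u_i(x_i)$. In particular, $\mathcal{M}_\tau$ has incentive ratio at most $Z(\tau,\delta)$ on $U_{1-\tau}$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:tax} gives $\Delta_S\le-\delta\,v\cdot\one$, and \eqref{eq:budget} gives $p'\cdot x'_S\le p'\cdot f_S+\pi_ST$. Together these yield
\begin{equation}\label{eq:sum}
p\cdot x'_S\le\pi_ST+\sum_jR_j,\qquad R_j=(p'_j-v_j)f_{Sj}+\frac{p_j-q_j}{\tau}\,x_{Sj}-\delta v_j.
\end{equation}
We bound each $R_j$ separately. For $r\ge0$, let $\beta(r)=(r^\tau-1)/\tau$. The concave function $1+\beta(r)-\delta r$ is maximised at $r=\delta^{-1/(1-\tau)}$, where $r^\tau=\delta r=\delta^{-\kappa}$. Thus
$$A:=\max_{r\ge0}\frac{1+\beta(r)-\delta r}{1-\delta}=\frac{\delta^{-\kappa}-1}{\kappa(1-\delta)}.$$
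Taking $r=1$ shows that $A\ge1$. With $C=\delta+(1-\delta)/\tau$, we claim that
\begin{equation}\label{eq:good}
R_j\le A\,p_jf_{Sj}+C\,p_jx_{Sj}.
\end{equation}

If $p_j=0$, then $q_j=0$ and $v_j=p'_j$, so $R_j=-\delta p'_j\le0$. Otherwise, put $r=p'_j/p_j$, $\beta=\beta(r)$ and $\phi=v_j/p_j=r-1-\beta\ge0$. Then
$$R_j/p_j=(1+\beta)f_{Sj}-\beta x_{Sj}-\delta\phi.$$
If $r\le1$, then $-1/\tau\le\beta\le0$. Since $x_{Sj}\le1$,
\begin{align*}
R_j/p_j&\le f_{Sj}+(-\beta-\delta\phi)x_{Sj}\\
&=f_{Sj}+\big(\delta(1-r)-(1-\delta)\beta\big)x_{Sj}\ \le\ Af_{Sj}+Cx_{Sj}.
\end{align*}
If $r>1$, then $\beta>0$. Since $f_{Sj}\le1-\delta$,
$$R_j/p_j\le\Big(1+\beta-\frac{\delta\phi}{1-\delta}\Big)f_{Sj}=\frac{1+\beta-\delta r}{1-\delta}\,f_{Sj}\le Af_{Sj}.$$
This proves \eqref{eq:good}. Inserting it into \eqref{eq:sum}, and using $A\ge1$ and \eqref{eq:budget}, we get
$$p\cdot x'_S\le AY_S+CB_S\le\Big(\frac{A}{1-\tau}+C\Big)B_S=Z(\tau,\delta)\,B_S,$$
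which is \eqref{eq:value}.

Now let $(z_i)_{i\in S}$ be any division of $x'_S$. By \eqref{eq:cost} and \eqref{eq:demand},
$$\sum_{i\in S}B_i\,\frac{u_i(z_i)}{u_i(x_i)}=\sum_{i\in S}c_i(p)u_i(z_i)\le p\cdot x'_S\le Z(\tau,\delta)\sum_{i\in S}B_i.$$
All budgets are positive, so at least one of the ratios is at most $Z(\tau,\delta)$.
\end{proof}

It remains to choose the tax rate.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/4]$. For $\sigma\in(0,1)$,
$$\frac{4^{-1/\sigma}}{2}\;\delta^{-(1-\sigma)/\sigma}\ \le\ \zeta^*(\sigma,\delta)\ \le\ \frac{4}{3(1-\sigma)}\;\delta^{-(1-\sigma)/\sigma},$$
and for $\sigma=1$,
$$\frac{\ln(1/\delta)}{500}\ \le\ \zeta^*(1,\delta)\ \le\ \mathrm{e}\ln(1/\delta)+4.$$
The upper bounds are achieved by $\mathcal{M}_\tau$ with $\tau=1-\sigma$ and $\tau=1/(1+\ln(1/\delta))$, respectively. All four bounds remain true if the definition of $\zeta^*$ is changed to allow arbitrary endowments and to require only $(1-\delta)$-individual rationality.
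\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tax}, $\mathcal{M}_\tau$ is efficient and individually rational. For $\sigma<1$ and $\tau=1-\sigma$ we have $\kappa=(1-\sigma)/\sigma$, and Theorem~\ref{thm:upper} gives
$$\zeta(\mathcal{M}_\tau)\le\frac1\tau+\frac{4(\delta^{-\kappa}-1)}{3\tau}\le\frac{4}{3\tau}\,\delta^{-\kappa}.$$
For $\sigma=1$, put $L=\ln(1/\delta)$ and $\tau=1/(1+L)$. Then $U_1\subseteq U_{1-\tau}$ and $\delta^{-\kappa}=\mathrm{e}$, so
$$\zeta(\mathcal{M}_\tau)\le\delta+\mathrm{e}(L+1)+\delta(L+1)\Big(\frac{\mathrm{e}-1}{1-\delta}-1\Big)\le\mathrm{e}L+4.$$
Here we used that, for $\delta\le1/4$, we have $\delta(L+1)\le0.6$ and the last bracket is at most $1.3$.

For arbitrary endowments $e$, let $\hat e_i=(1-\delta)e_i+(\delta/n)\one$. Then $\hat e$ satisfies Assumption~\ref{ass}, and $u(\hat e_i)\ge(1-\delta)u(e_i)$ for all $u\in U_0$. A mechanism that is individually rational for $\hat e$ is therefore $(1-\delta)$-individually rational for $e$. Applied to the endowments of Proposition~\ref{prop:lower}, this gives the lower bounds on $\zeta^*$. Running $\mathcal{M}_\tau$ with the endowments $\hat e$ gives the upper bounds in the last assertion, and its lower bounds are Proposition~\ref{prop:lower} itself.
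\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} also applies near the Fisher case. With $\tau=\sqrt{1-\delta}$, we have $Z(\tau,\delta)\to2$ as $\delta\to1$. On $U_1$, the guarantee thus tends to the Fisher market constant of \cite{CDZZ,CDTZZ} while the tax vanishes. In the other direction, for fixed $\delta<1/4$ the lower bound of Theorem~\ref{thm:main} tends to infinity as $\sigma\to0$. Hence no finite bound holds on all of $U_0$.
\end{remark}

Table~\ref{tab} collects the results.

\begin{table}[!h]
\caption{The worst-case optimal incentive ratio of efficient, individually rational mechanisms, over positive endowments with $\delta(e)\ge\delta$, for $\delta<1/4$. Constants depend only on $\sigma$.}
\label{tab}
\begin{center}
\begin{tabular}{lcc}
\hline
Domain & Optimal ratio & Tax rate used\\
\hline
$U_1$ & $\Theta(\log(1/\delta))$ & $1/(1+\ln(1/\delta))$\\
$U_\sigma$, $0<\sigma<1$ & $\Theta(\delta^{-(1-\sigma)/\sigma})$ & $1-\sigma$\\
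$U_0$ & $\infty$ & --\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Part of the gap between Fisher markets and exchange economies is unavoidable. On each domain $U_\sigma$, the optimal worst-case incentive ratio diverges as $\delta\to0$, at a rate set by the elasticity of substitution. Another part is due to competitive equilibrium itself: for every $\sigma>1/2$, Example~\ref{ex:walras} shows that it is worse than the optimum by an unbounded factor as $\delta\to0$. A flat tax on gains from trade attains the optimal order for every $\sigma\in(0,1]$, and with positive endowments it sacrifices neither efficiency nor individual rationality.

We do not know whether the logarithm is still necessary when all utilities are linear, or all are Cobb--Douglas. The best constants, and the case in which endowments can also be concealed, remain open as well.

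\end{document}
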